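# A Short Proof of Optimal Eigen-pair Selection for Label Propagation on the Tensor Product of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation on the tensor product of $n$ graphs applies the inverse of an exponentially large matrix. The LowrankTLP method of Li et al. approximates this inverse with $k$ eigen-pairs, found by repeatedly keeping the $k$ largest and $k$ smallest partial products of eigenvalues. Their main theorem states that this selection is globally optimal. Their proof confines the optimum to the two ends of the spectrum and then follows those ends through the product by induction. In this paper, we give a direct argument that needs neither step. We order all eigen-pairs by score, break ties by how long they survive in the algorithm, and observe that each discarded one has $k$ others ahead of it. The argument has no sign cases, allows repeated eigenvalues, and works for every quasiconvex score. The recursion of Li et al. for the extreme eigenvalues follows as a special case.

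**Index Terms:** tensor product graph, label propagation, low-rank approximation, eigenvalue selection, dominance.

## 1 Introduction

Label propagation [2] spreads observed labels along the edges of a graph. On the tensor product of several graphs it scores tuples of vertices, which makes it useful for hyperlink prediction and multiple graph alignment. The number of tuples is exponential in the number of graphs, so the exact solution is usually out of reach.

Li, Petegrosso, Smith, Sterling, Karypis and Kuang [1] proposed to keep only $k$ eigen-pairs of the product graph. Their main theorem is that their selection algorithm, which never lists the full spectrum, returns a globally optimal choice. It has two parts: a description of the optimal eigenvalues [1, Theorem 1] and a recursion for the extreme eigenvalues [1, Theorem 2]. The problem, the algorithm and these statements are theirs. Our contributions are as follows:

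- We prove the selection algorithm correct by one ranking argument (Theorem 2). It replaces the reduction to extreme eigenvalues, the auxiliary claim about products of two vectors, and the induction on the number of graphs.
- We obtain both parts of the main theorem and the global optimality in full (Theorems 1 and 3), with arbitrary signs, multiplicities and tie-breaking. The only outside facts used are the spectral theorem and the multiplication rule for Kronecker products.
- We remove the case analysis from the comparison with the best rank-$k$ approximation [1, Proposition 2]. For completeness, we also derive the estimation error bound [1, Theorem 3].

## 2 Problem formulation

**Notations.** We write $[m]=\{1,\dots,m\}$, $\otimes$ for the Kronecker product, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues and entries of lists are always counted with multiplicity.

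**Tensor product graph (TPG).** For $i\in[n]$, let $S^{(i)}$ be the normalized adjacency matrix of an undirected graph on $I_i$ vertices. We use only that $S^{(i)}$ is real and symmetric with eigenvalues in $[-1,1]$. Fix orthonormal eigen-pairs $(\lambda^{(i)}_a,\boldsymbol q^{(i)}_a)$, $a\in[I_i]$, and let $\boldsymbol\lambda^{(i)}$ be the vector of these eigenvalues. The normalized TPG is $S=\otimes_{i=1}^n S^{(i)}$.

Let $U=[I_1]\times\dots\times[I_n]$ and $N=|U|$. For each *tuple* $u\in U$, put
$$
\lambda_u=\prod_{i=1}^n\lambda^{(i)}_{u_i}\in[-1,1],\qquad \boldsymbol q_u=\otimes_{i=1}^n\boldsymbol q^{(i)}_{u_i}.
$$
By the rule $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$, the $\boldsymbol q_u$ form an orthonormal basis and $S\boldsymbol q_u=\lambda_u\boldsymbol q_u$. A *prefix* of $u$ is an initial segment $(u_1,\dots,u_i)$. Its *value* is $\prod_{j\le i}\lambda^{(j)}_{u_j}$.

## 3 Label propagation on the TPG

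Fix $\alpha\in(0,1)$ and let $\boldsymbol y^0\in\mathbb R^N$ be the vectorized tensor of initial labels. The iteration $\boldsymbol y^{t+1}=\alpha S\boldsymbol y^t+(1-\alpha)\boldsymbol y^0$ converges to $(1-\alpha)A\boldsymbol y^0$, where $A=(I-\alpha S)^{-1}$. For $K\subseteq U$, the low-rank method replaces $A$ by
$$
\hat A_K=(I-\alpha S_K)^{-1},\qquad\text{where}\quad S_K=\sum_{u\in K}\lambda_u\boldsymbol q_u\boldsymbol q_u^T .
$$
Two functions on $[-1,1]$ control this approximation:
$$
f(x)=\frac1{1-\alpha x}-1,\qquad g(x)=|f(x)|=\frac{\alpha|x|}{1-\alpha x}.
$$
The function $f$ is strictly increasing and $f(0)=0$.

A real function $h$ on an interval is *quasiconvex* if $h(y)\le\max\{h(x),h(z)\}$ whenever $y$ lies between $x$ and $z$, endpoints included. The function $g$ is quasiconvex, because $f(y)$ then lies between $f(x)$ and $f(z)$.

## 4 Low-rank label propagation

In this section, we first state the optimization problem and describe its solutions. We then prove that the selection algorithm finds one, and finally derive the error estimates.

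### 4.1 Optimization formulation

The problem posed in [1] is
$$
\text{minimize }\ \|A-\hat A_K\|_2\ \text{ and }\ \|A-\hat A_K\|_F\quad\text{subject to }\ |K|=\operatorname{rank}(S_K)=k. \tag{1}
$$
As in [1], a solution must minimize both norms. We assume $1\le k\le\operatorname{rank}(S)$, which is when a positive $k$ is feasible. Call a set $K$ of $k$ tuples *dominant* if
$$
g(\lambda_v)\ge g(\lambda_u)\qquad\text{for all }v\in K,\ u\notin K. \tag{2}
$$

### 4.2 Selection of the optimal eigen-pairs

**Theorem 1** (cf. [1, Theorem 1]). *The solutions of (1) are exactly the dominant sets. The eigenvalues of a dominant set are the $p$ largest and the $k-p$ smallest eigenvalues of $S$, for some $0\le p\le k$.*

*Proof.* The matrix $A$ multiplies $\boldsymbol q_u$ by $1+f(\lambda_u)$. The matrix $\hat A_K$ does the same if $u\in K$, and fixes $\boldsymbol q_u$ otherwise. Hence
$$
\|A-\hat A_K\|_2=\max_{u\notin K}g(\lambda_u),\qquad \|A-\hat A_K\|_F^2=\sum_{u\notin K}g(\lambda_u)^2, \tag{3}
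$$
where an empty maximum is $0$. Among all sets of size $k$, the sum is least exactly when (2) holds, and then the maximum is least too. A dominant set is feasible, since $g$ vanishes only at $0$ and $S$ has at least $k$ nonzero eigenvalues.

Finally, $g$ increases strictly as $x$ moves away from $0$ in either direction. So a dominant set contains every eigenvalue above any of its positive members, and every eigenvalue below any of its negative members. (End of Proof)

This proof applies to any orthonormal eigenbasis of $S$, and (3) depends only on the eigenvalues. Other choices of eigenvectors within a repeated eigenspace therefore cannot improve the optimum.

We now restate the algorithm of [1] in terms of prefixes, with a general score $h$. The original takes $h=g$. All ties may be broken arbitrarily.

> **Algorithm 1: Select eigenvalues** [1]
>
> Start with $L_1=[I_1]$.
>
> **Round $i=1,\dots,n-1$.** Sort the prefixes in $L_i$ by increasing value. Let $B_i$ be the first $k$ and $T_i$ the last $k$, taking all of $L_i$ if it has fewer than $k$. Drop the other prefixes and set $L_{i+1}=(B_i\cup T_i)\times[I_{i+1}]$.
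>
> **Round $n$.** Output a set $K$ of $k$ tuples of $L_n$ with the greatest scores $h(\lambda_u)$, and drop the rest.

A round $i<n$ keeps either all of $L_i$ or exactly $2k$ prefixes. Thus $|L_n|\ge\min(N,2k)$, and round $n$ is well defined for $k\le N$. The *lifetime* of a tuple is the number of the round in which it or one of its prefixes is dropped. Tuples in $K$ have lifetime $\infty$.

**Theorem 2.** *Let the $\boldsymbol\lambda^{(i)}$ be any real vectors, let $1\le k\le N$, and let $h$ be quasiconvex on an interval containing all $\lambda_u$. Then Algorithm 1 outputs $k$ tuples with the greatest scores $h(\lambda_u)$ in all of $U$.*

*Proof.* Order $U$ by decreasing score, and order equal scores by decreasing lifetime, with any remaining ties broken arbitrarily. It suffices to show that every $u\notin K$ has $k$ tuples ahead of it, since the first $k$ tuples must then form $K$.

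If $u$ is dropped in round $n$, the members of $K$ are ahead of it. If $u$ is dropped in round $i<n$, replace its first $i$ coordinates by each prefix in $B_i$ and by each prefix in $T_i$. This gives two sets $B$ and $T$ of $k$ tuples each, all of which outlive $u$. For any $b\in B$ and $t\in T$, the number $\lambda_u$ lies between $\lambda_b$ and $\lambda_t$, because this holds for the three prefix values and they are multiplied by the same real number. By quasiconvexity, $B$ and $T$ cannot both contain a tuple with a lower score than $u$. So all of $B$ or all of $T$ is ahead of $u$. (End of Proof)

To state the recursion of [1], let $\mathbf{top\_bot\_2k}(\boldsymbol x)$ be the sorted list of the $k$ smallest and $k$ largest entries of $\boldsymbol x$, or of all its entries if there are at most $2k$. Put $\Gamma^{(1)}=\boldsymbol\lambda^{(1)}$ and $\Gamma^{(i)}=\boldsymbol\lambda^{(i)}\otimes\mathbf{top\_bot\_2k}(\Gamma^{(i-1)})$. Up to order, $\Gamma^{(i)}$ is the list of values of $L_i$.

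**Theorem 3** (Main theorem).

*(a) With $h=g$, Algorithm 1 returns a globally optimal solution of (1).*

*(b) (cf. [1, Theorem 2].) For any real vectors $\boldsymbol\lambda^{(i)}$, $n\ge2$ and $k\ge1$,*
$$
\mathbf{top\_bot\_2k}\big(\otimes_{i=1}^n\boldsymbol\lambda^{(i)}\big)=\mathbf{top\_bot\_2k}\big(\boldsymbol\lambda^{(n)}\otimes\mathbf{top\_bot\_2k}(\Gamma^{(n-1)})\big).
$$

*Proof.* (a) The output is dominant by Theorem 2, and hence optimal by (3), as shown in Theorem 1.

(b) If $N\le2k$, then $L_n=U$. Otherwise $U$ and $L_n$ both have at least $2k$ members. The list $L_n$ does not depend on the score, so Theorem 2 with $h(x)=x$ and $h(x)=-x$ shows that $U$ and $L_n$ have the same $k$ largest and the same $k$ smallest values. (End of Proof)

### 4.3 Error analysis

Let $K$ be the output of Algorithm 1 with $h=g$. Put $g^*=\max_{u\notin K}g(\lambda_u)$, $P=(1-\alpha)A$ and $\hat P=(1-\alpha)\hat A_K$.

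**Theorem 4** (cf. [1, Theorem 3]). *Let $\boldsymbol y^0=P^{-1}\boldsymbol y^{true}+\boldsymbol z$, where $\boldsymbol y^{true}$ is fixed and $\boldsymbol z$ has independent $\mathcal N(0,\sigma^2)$ entries. Then*
$$
\mathbb E\|\hat P\boldsymbol y^0-\boldsymbol y^{true}\|_2\le(1-\alpha)\Bigg(g^*\,\mathbb E\|\boldsymbol y^0\|_2+\sigma\sqrt{\sum_{u\in U}\frac1{(1-\alpha\lambda_u)^2}}\Bigg), \tag{4}
$$
*and no other set of $k$ tuples gives a smaller right-hand side.*

*Proof.* We follow [1]. The error equals $(\hat P-P)\boldsymbol y^0+P\boldsymbol z$. By (3), the first term has norm at most $(1-\alpha)g^*\|\boldsymbol y^0\|_2$. For the second, $\mathbb E\|P\boldsymbol z\|_2\le(\mathbb E\|P\boldsymbol z\|_2^2)^{1/2}=\sigma\|P\|_F$. Adding these gives (4). Only $g^*$ depends on $K$, and a dominant set minimizes it. (End of Proof)

In [1], the factor $\|\boldsymbol y^0\|_2$ is printed without an expectation. Section 6 shows that the expectation is needed.

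The next statement uses the Eckart–Young–Mirsky theorem [3], [4]: keeping the $k$ largest terms of a singular value decomposition gives a best approximation of rank at most $k$, in both the spectral and the Frobenius norm.

**Proposition 1** (cf. [1, Proposition 2]). *Let $k<N$, and let $A_k$ be a best rank-$k$ approximation of $A$. In both norms,*
$$
\|A-\hat A_K\|\le\alpha\|A-A_k\|<\|A-A_k\|.
$$

*Proof.* Let $J$ index the $k$ largest eigenvalues of the positive definite matrix $A$. Then $\|A-A_k\|$ is the maximum, or the Euclidean norm, of the positive numbers $1/(1-\alpha\lambda_u)$ for $u\notin J$. Since $g(x)\le\alpha/(1-\alpha x)$, equation (3) gives $\|A-\hat A_K\|\le\|A-\hat A_J\|\le\alpha\|A-A_k\|$. (End of Proof)

## 5 Related work

Two lines of earlier work bear on this proof.

The first is low-rank spectral approximation. The methods in [5] and [6] truncate each graph separately, whereas [1] selects from the spectrum of the whole product. The argument in [1] is the only earlier proof of the full theorem that we know. It derives (3) through the Woodbury formula and locates the optimum at the ends of the spectrum. It then asserts that the extreme entries of a product of two vectors come from their extreme entries, without discussing signs or repeated values, and iterates that assertion by induction.

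Our Theorem 1 is their computation carried out directly in the eigenbasis, and Theorem 4 is their argument. Proposition 1 keeps their comparison matrix $\hat A_J$ and replaces their three sign cases by one inequality. The main simplification is Theorem 2. It compares complete tuples under the final score, so no invariant has to be proved for the intermediate lists, and optimality no longer passes through the recursion. The optimality of a dominant set can also be seen as the Eckart–Young–Mirsky theorem for $A-I$, a reduction used for covariance updates in [7]. The transductive Rademacher bound [1, Theorem 4] does not depend on which eigen-pairs are selected, and we do not revisit it.

The second line is selection of the $k$ best solutions. Keeping $k$ partial solutions in a dynamic program is classical, for example in Mohri's semiring treatment of $k$-shortest distances [8]. For signed products with $k=1$, Sidiropoulos, Karakasis and Konar [9, Proposition 1] carry the minimum and the maximum from one factor to the next. The sets $B_i\cup T_i$ are the one-dimensional case of the first $k$ convex layers, which answer linear top-$k$ queries [10]. Dymetman [11] also uses convexity to discard intermediate results.

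Discarding a partial solution because its completions are matched by others is dominance pruning [12]. Refining the objective by a tie-breaker is a standard device in that setting; see, for example, [13]. We claim none of these general ideas. Our contribution is to use the lifetime as the tie-breaker, together with quasiconvexity, to prove the theorem of [1] in one step.

## 6 Examples

**A run of the algorithm.** Take a 5-cycle and a single edge, with $k=2$ and $\alpha=1/2$. Their spectra are $(-b,-b,a,a,1)$ and $(-1,1)$, where $a=\cos72^\circ$ and $b=\cos36^\circ$. Round 1 drops one copy of $a$, and with it two tuples, whose eigenvalues are $\pm a$. For each of them, the set $T$ in the proof of Theorem 2 has eigenvalues $\pm1$ and $\pm a$ with the same sign. The first member of $T$ is ahead by score and the second by lifetime. The output consists of $1$ and $b=(-b)(-1)$, so it uses both ends of the first spectrum.

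**The two norms in (1).** Take two graphs that each consist of one edge, and let $k=1$. The spectrum of $S$ is $(1,1,-1,-1)$, so every selection has spectral error $\alpha/(1-\alpha)$. Selecting $-1$ thus minimizes the spectral norm but violates (2). This is why the necessity of (2) requires the Frobenius norm. If the $k$-th and $(k+1)$-th greatest scores differ, then (3) shows that the spectral norm alone forces (2).

**The expectation in (4).** Let $\sigma>0$ and $\boldsymbol y^{true}=M\boldsymbol q_u$, where $M>0$, $u\notin K$ and $\lambda_u\neq0$. The error has mean $-M\alpha\lambda_u\boldsymbol q_u$, so the left side of (4) is at least $M\alpha|\lambda_u|$. For every $M$, however, $\|\boldsymbol y^0\|_2\le1$ with positive probability. For large $M$, the bound with the realized value of $\|\boldsymbol y^0\|_2$ fails on that event.

## 7 Conclusion

In this paper, we proved the global optimality of the eigen-pair selection in LowrankTLP from two facts. The approximation error is diagonal in the eigenbasis, and every discarded tuple has $k$ tuples ahead of it when ties are broken by lifetime. The second fact uses only the quasiconvexity of the score. The same list $L_n$ therefore contains an optimal selection for every $\alpha$, and also contains the $k$ largest and $k$ smallest eigenvalues of the TPG.
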